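# A Short Proof of Efficient Invariant Inference Under the Fence Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman, Sagiv, Shoham and Wilcox proved two efficiency theorems for propositional systems that have a *backwards fenced* inductive invariant with $m$ DNF terms over $n$ variables. If the DNF is monotone, model-based interpolation finds an invariant in $O(mn)$ steps with a SAT oracle. If a monotone basis of size $t$ is known for the invariant, a second algorithm finds one in $O(mtn^2)$ steps. We give one short, self-contained proof of both theorems, for the same algorithms and with the same bounds. The algorithms are instances of one scheme, parameterized by partial assignments $b$, and every term the scheme learns is a term of the invariant with the literals of $b$ deleted. The proof uses neither prime implicants nor monotone overapproximations. It also yields their theorem on invariants with a short DNF and a short CNF that are fenced in both directions.

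## 1 Introduction

This paper concerns the number of SAT calls needed to infer an inductive invariant of a propositional transition system. Feldman, Sagiv, Shoham and Wilcox [2021], henceforth FSSW, obtained polynomial bounds under the *fence condition*: each state that lies outside the invariant, but is one bit flip away from it, reaches a bad state within $k$ steps.

Their headline theorem [FSSW, Thm. 5.6] bounds an interpolation-based algorithm when the fenced invariant is a short monotone DNF. Their second main theorem [FSSW, Thm. 6.10] treats fenced DNF invariants with a known monotone basis, using an algorithm derived from Bshouty [1995].

The two theorems have separate proofs. The first passes through an underapproximation lemma, a convergence lemma, an argument that the learned terms are prime implicants, and a characterization of the prime implicants of monotone formulas. The second rests on five lemmas about least monotone overapproximations. An alternative proof of the second imports Bshouty's analysis of his learning algorithm.

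We replace both developments with one calculation on sets of literals, which identifies the learned terms exactly. Once they are identified, a single loop invariant shows that the algorithm never overshoots, never restarts, and stops quickly. Several ingredients are classical, and §7 credits them. The contribution is to make one direct argument serve both algorithms.

In summary:

- We analyze a scheme parameterized by partial assignments. The entire argument consists of two short lemmas and a count (§4).
- We show that both algorithms of FSSW are instances of the scheme, which gives both theorems with their original hypotheses and bounds (§5).
- We derive from the same lemmas the theorem for invariants with a short DNF and a short CNF under the two-sided fence condition [FSSW, Thm. 7.8], without citing a learning algorithm (§6).

## 2 Overview

Both algorithms generalize a state by greedily removing literals, subject to a bounded model checking test. They differ in what happens to a removed literal. The interpolation algorithm leaves its variable *free*. The monotone-basis algorithm *resets* its variable to the value it has in a basis element.

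A partial assignment $b$ expresses both behaviors: reset the variable if $b$ mentions it, and leave it free otherwise. The two algorithms are the extreme cases, in which $b$ is empty or total.

For an example between the extremes, suppose that the fenced invariant is
$$I=(p\wedge q)\vee(\neg p\wedge r)\;\equiv\;(\neg p\vee q)\wedge(p\vee r),$$
and take $b_1=\{p\}$ and $b_2=\{\neg p\}$.

***What is learned?*** Generalization with $b$ returns a term of $I$ with the literals of $b$ deleted (Lemma 4.1). With $b_1$ the possible outputs are $q$ and $\neg p\wedge r$. With $b_2$ they are $p\wedge q$ and $r$. So at most four terms are ever learned.

***Why does the candidate stay inside $I$?*** An output such as $q$ need not imply $I$. However, it still implies every clause of $I$ that is disjoint from $b$ (Lemma 4.2). Here the outputs for $b_1$ imply $\neg p\vee q$, and those for $b_2$ imply $p\vee r$. The candidate conjoins a disjunction of outputs for $b_1$ with a disjunction of outputs for $b_2$, so it implies $I$.

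## 3 Preliminaries

***Terms, clauses, states.*** Fix $n$ Boolean variables. A *term* (a conjunction) and a *clause* (a disjunction) are both sets of literals with no complementary pair. This loses nothing, since contradictory terms and valid clauses can be deleted from a DNF or CNF. A *state* is a term that mentions every variable. Thus a state $x$ satisfies a term $d$ iff $d\subseteq x$, and satisfies a clause $c$ iff $x\cap c\neq\emptyset$. Two states are *neighbors* if they differ in one variable. We identify a formula with its set of states, and write $d\setminus\ell$ for $d\setminus\{\ell\}$.

***Systems and invariants.*** A transition system $(\mathit{Init},\delta,\mathit{Bad})$ consists of nonempty sets of initial and bad states and a transition relation, all given by formulas. An *inductive invariant* contains $\mathit{Init}$, is closed under $\delta$, and is disjoint from $\mathit{Bad}$. An *inductiveness check* tests these three requirements and returns a counterexample if one fails.

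A formula is *$k$-safe* if none of its states reaches $\mathit{Bad}$ in at most $k$ steps. A *$k$-BMC check* tests $k$-safety, or tests reachability from $\mathit{Init}$ in at most $k$ steps. As in FSSW, time is measured with each SAT call counting as one step.

***The fence condition.*** An inductive invariant $I$ is *backwards $k$-fenced* if no state outside $I$ that has a neighbor in $I$ is $k$-safe. We use this through two immediate facts:

- **(F1)** Every state of $I$ is $k$-safe.
- **(F2)** A $k$-safe neighbor of a state of $I$ belongs to $I$.

Dually, $I$ is *forwards $k$-fenced* if every state of $I$ with a neighbor outside $I$ is reachable from $\mathit{Init}$ in at most $k$ steps.

## 4 Inference With Partial Assignments

### 4.1 The Scheme

For terms $b$ and $d$, let $b[d]$ be the term $b$ overwritten by $d$:
$$b[d]=d\cup\{\ell\in b\mid\neg\ell\notin d\}.$$
Note that $b[\sigma\setminus b]=\sigma$ for every state $\sigma$, and that $b[d\setminus\ell]$ differs from $b[d]$ only at the variable of $\ell$.

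The scheme takes a system, a bound $k$, terms $b_1,\dots,b_t$ with $t\ge1$, and a seed $\varphi_0\in\{\mathit{Init},\mathit{false}\}$.

```
procedure Infer(φ0, b1, …, bt)
 1   H1, …, Ht ← false
 2   while H = φ0 ∨ (H1 ∧ … ∧ Ht) is not an inductive invariant
 3       let σ ⊭ H be an initial state or a successor of a state of H
 4       for each i such that σ ⊭ Hi
 5           Hi ← Hi ∨ Gen(σ, bi)
 6   return H

procedure Gen(σ, b)
 7   if σ is not k-safe: restart Infer with a larger k
 8   d ← σ \ b
 9   while some ℓ ∈ d is such that b[d \ ℓ] is k-safe
10       d ← d \ ℓ
11   return d
```

The results below hold for every choice of counterexamples and every order of removing literals.

### 4.2 The Learned Terms

**Lemma 4.1.** *Let $I$ be a backwards $k$-fenced inductive invariant with a DNF $D$. Let $b$ be a term that mentions every variable occurring in $D$ with both signs. If $\sigma\models I$, then $\mathrm{Gen}(\sigma,b)$ does not restart, and returns $T\setminus b$ for some term $T$ of $D$.*

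*Proof.* There is no restart, by (F1). Throughout the loop $b[d]\Rightarrow I$. Indeed, initially $b[d]=\sigma$, and after a removal each state of the new $b[d]$ is $k$-safe and equals or neighbors a state of the old one, so (F2) applies.

Consider the final $d$. Complete $b[d]$ to a state by giving each missing variable a literal that does not occur in $D$, which is possible by the assumption on $b$. This state satisfies $I$, so it contains a term $T$ of $D$. None of the added literals is in $T$, so $T\subseteq b[d]\subseteq b\cup d$. Hence $T\setminus b\subseteq d$.

If some $\ell\in d$ were not in $T$, we would have $T\subseteq b[d\setminus\ell]$. Then $b[d\setminus\ell]$ would imply $I$ and be $k$-safe by (F1), so the loop would not have stopped. Thus $d\subseteq T$. As $d$ is disjoint from $b$, we get $d=T\setminus b$. ∎

**Lemma 4.2.** *If a term $T$ implies a clause $c$, and $c\cap b=\emptyset$, then $T\setminus b$ implies $c$.*

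*Proof.* $T$ and $c$ share a literal, since otherwise some state satisfies $T$ and falsifies every literal of $c$. That literal is not in $b$, so it remains in $T\setminus b$. ∎

### 4.3 Counting

**Theorem 4.3.** *Let $I$ be a backwards $k$-fenced inductive invariant with an $m$-term DNF $D$ and a CNF $C$ of any size. Suppose that*

1. *each $b_i$ mentions every variable occurring in $D$ with both signs, and*
2. *each clause of $C$ is disjoint from some $b_i$.*

*Then Infer returns an inductive invariant without restarting, after at most $mt$ calls to Gen and $mt+1$ inductiveness checks.*

*Proof.* We show that each $H_i$ is always a disjunction of distinct terms $T\setminus b_i$ with $T\in D$. This holds initially.

Assume that it holds at line 2. By condition (2) and Lemma 4.2, each clause of $C$ is implied by some $H_i$. Since also $\varphi_0\Rightarrow I$, we have $H\Rightarrow I$. So $H$ excludes $\mathit{Bad}$, and if the check fails, the state $\sigma$ of line 3 exists. It satisfies $I$, because $I$ is an inductive invariant.

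By Lemma 4.1, each call in line 5 adds a term $T\setminus b_i$ without restarting. This term is new, because $\sigma$ contains it and did not satisfy $H_i$. The claim is therefore preserved.

It follows that there are at most $m$ calls for each $i$. Every iteration makes at least one call, since $\sigma\not\models H$. ∎

## 5 Efficient Inference With the Fence Condition

It remains to recognize the two algorithms of FSSW as instances of the scheme.

### 5.1 Monotone Invariants

The algorithm *ITP-Inference-TermMin* starts from the candidate $\mathit{Init}$. While the candidate is not inductive, it takes a state $\sigma$ outside the candidate that is a successor of a state inside it, and restarts if $\sigma$ is not $k$-safe. Otherwise it sets $d=\sigma$ and makes one pass over the literals, removing $\ell$ whenever $d\setminus\ell$ is $k$-safe. It then disjoins $d$ to the candidate.

**Theorem 5.1** [FSSW, Thm. 5.6]. *If the system has a backwards $k$-fenced inductive invariant that is a monotone DNF with $m$ terms, then ITP-Inference-TermMin finds an inductive invariant in $O(m)$ inductiveness checks, $O(mn)$ $k$-BMC checks, and $O(mn)$ time.*

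*Proof.* The algorithm is Infer with $\varphi_0=\mathit{Init}$, $t=1$ and $b_1=\emptyset$, for which $b_1[d]=d$. One pass completes the loop of line 9: removing literals only adds states, so a removal that was refused would be refused again.

Condition (1) of Theorem 4.3 holds because no variable occurs with both signs. Condition (2) is trivial. Each of the at most $m$ calls takes $n+1$ BMC checks and $O(n)$ steps. ∎

The same proof covers *unate* DNFs, in which each variable has one sign, unknown to the algorithm.

### 5.2 Invariants With a Monotone Basis

For a state $a$, a clause $c$ is *$a$-monotone* if, for all states $v$ and $x$, the conditions $v\models c$ and $v\setminus a\subseteq x\setminus a$ imply $x\models c$. A set of states $\{a_1,\dots,a_t\}$ is a *monotone basis* for $I$ if $I$ has a CNF in which each clause is $a_i$-monotone for some $i$.

The algorithm *$\Lambda$-Inference* runs lines 1–6 with $\varphi_0=\mathit{false}$ and $b_i=a_i$, and generalizes $\sigma$ with respect to $a$ as follows. After the test of line 7, it sets $v=\sigma$. It makes passes over the variables on which $v$ and $a$ differ, flipping a variable whenever the resulting state is $k$-safe. After a pass with no flip, it returns $v\setminus a$.

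**Theorem 5.2** [FSSW, Thm. 6.10]. *If the system has a backwards $k$-fenced inductive invariant with an $m$-term DNF and monotone basis $\{a_1,\dots,a_t\}$, then $\Lambda$-Inference, given this basis, finds an inductive invariant in $O(mt)$ inductiveness checks, $O(mtn^2)$ $k$-BMC checks, and $O(mtn^2)$ time.*

*Proof.* Put $d=v\setminus a$. Then $v=a[d]$, and flipping the variable of $\ell\in d$ gives $a[d\setminus\ell]$. So the generalization procedure is $\mathrm{Gen}(\sigma,a)$.

Condition (1) of Theorem 4.3 holds because each $a_i$ mentions every variable. For condition (2), an $a$-monotone clause is disjoint from $a$: if $a$ satisfied it, then every state would, as we see by taking $v=a$ in the definition. Each of the at most $mt$ calls makes at most $n+1$ passes, and so takes $O(n^2)$ BMC checks and steps. ∎

***Bookkeeping.*** The time bound presumes that line 4 does not scan all $t$ formulas in every iteration. To avoid this, maintain the formula $\bigvee_i(y=i\wedge\neg H_i)$, where $y$ is an $n$-bit index (note that $t\le2^n$). One SAT call on this formula, with the state fixed to $\sigma$, finds an index that still needs processing or shows that none remains. Altogether this adds at most $2mt$ SAT calls and $O(mtn)$ steps.

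**Corollary 5.3** [FSSW, Cor. 6.11]. *Fix $r$. Suppose that the system has a backwards $k$-fenced inductive invariant with an $m$-term DNF in which at most $r$ terms contain negative literals. Then $\Lambda$-Inference, given the states with at most $r$ true variables as its basis, finds an inductive invariant in $\mathrm{poly}(mn)$ checks and time.*

*Proof.* Distributing the DNF gives a CNF with at most $r$ negative literals per clause. Each clause is disjoint from the state in which exactly its negated variables are true. So Theorem 4.3 applies with $t\le(n+1)^r$, and the costs are as in Theorem 5.2. ∎

***Dual results.*** If $I$ is forwards $k$-fenced, then $\neg I$ is a backwards $k$-fenced inductive invariant of $(\mathit{Bad},\delta^{-1},\mathit{Init})$. Running the algorithms on this system and negating the output gives the CNF versions of these results [FSSW, Cors. 5.9 and 6.12].

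## 6 Inference From a Two-Sided Fence

When the fence holds in both directions, the terms $b_i$ need not be given in advance. They can be collected from counterexamples, as in the CDNF algorithm of Bshouty [1995]. This section is not needed for Theorems 5.1 and 5.2.

**Theorem 6.1** (cf. [FSSW, Thm. 7.8]). *There is an algorithm with the following guarantee, given a system and $k$. If some inductive invariant $I$ is both backwards and forwards $k$-fenced, and has a DNF with $m_1$ terms and a CNF with $m_2$ clauses, then the algorithm finds an inductive invariant in $O(m_1m_2)$ inductiveness checks, $O(m_1m_2n^2)$ $k$-BMC checks, and $O(m_1m_2n^2)$ time.*

FSSW state the last two bounds with $n^3$ in place of $n^2$.

*Proof.* We first test membership in $I$, using the walk of FSSW. Call a state *decided* if it is reachable from $\mathit{Init}$ within $k$ steps, and hence in $I$, or if it is not $k$-safe, and hence outside $I$. By the two fences, neighbors on opposite sides of $I$ are both decided. Walk from a state $x$ to a fixed initial state in at most $n$ flips. The last state of the walk is decided, and the first decided state is on the same side of $I$ as $x$. This determines whether $x\models I$ in $O(n)$ BMC checks.

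Consequently, a failed inductiveness check of a candidate $H$ yields a state $x$ on which $H$ and $I$ disagree. An initial state outside $H$, or a bad state inside $H$, is such a state. For a transition $(\sigma,\sigma')$ leaving $H$, take $x=\sigma'$ if $\sigma\models I$, and $x=\sigma$ otherwise.

The algorithm maintains $H=H_1\wedge\dots\wedge H_t$, starting from $t=0$ and $H=\mathit{true}$. While $H$ is not an inductive invariant, it finds such an $x$ and proceeds as follows:

- If $x\not\models H$, it executes lines 4–5 with $\sigma=x$.
- If $x\models H$, it increments $t$ and sets $b_t=x$ and $H_t=\mathit{false}$.

In the first case $x\models I$. So Lemma 4.1 shows, as before, that each $H_i$ consists of at most $m_1$ distinct terms $T\setminus b_i$, one for each call to Gen with $b_i$.

Each $b_i$ lies outside $I$, so it is disjoint from some clause $c_i$ of the CNF. By Lemma 4.2, $H_i$ always implies $c_i$. For $j>i$, the state $b_j$ satisfied $H_i$ when it was chosen, so it satisfies $c_i$, and therefore $c_j\ne c_i$.

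Hence $t\le m_2$. There are at most $m_1m_2$ calls to Gen and at most $m_1m_2+m_2$ iterations. Implementing Gen and line 4 as in §5.2 gives the stated bounds. ∎

## 7 Related Work

***Interpolation and the fence condition.*** Interpolation-based inference is due to McMillan [2003], and its model-based form to Chockler et al. [2012] and Bjørner et al. [2013]. The fence condition and the results reproved here are due to FSSW, as is the one-flip induction that opens the proof of Lemma 4.1. Further accounts of this line of work appear in Feldman and Shoham [2022b] and Feldman [2022]. Our comparison in §1 is with the proofs in FSSW.

***Exact learning.*** For $b=\emptyset$, the rest of Lemma 4.1 adapts the classical argument behind learning monotone DNF [Valiant 1984; Angluin 1987]. For total $b$, it adapts Bshouty's [1995] observation on minimal positive examples. The term $T\setminus b$ is his monotonization of $T$, and Lemma 4.2 is a term-by-term substitute for his lemma that a function is the conjunction of its monotonizations over a basis. The bound $t\le m_2$ in §6 is also his argument.

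For Theorem 5.1 taken alone, our proof is a condensation of the known one. The larger saving is that the same lines prove Theorem 5.2, so no monotone theory has to be developed.

***The monotone theory with partial assignments.*** Feldman et al. [2022] use monotonization with respect to a partial assignment, including the terms $T\setminus b$, to study property-directed reachability. They also reprove convergence under the fence condition by means of monotone hulls.

The closest later work is that of Feldman and Shoham [2022a]. Their generalization procedure is also parameterized by a partial assignment, but it tests whether a Hamming interval meets a given set, and is analyzed through prime implicants. They use it to infer invariants with a short DNF and a short CNF under a *one-sided* fence. That hypothesis is weaker than the one in Theorem 6.1, and we do not reprove their result.

## 8 Conclusion

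For a backwards fenced invariant that is monotone or has a known monotone basis, efficient inference follows from one fact: greedy generalization returns a term of the invariant with the literals of $b$ deleted. There are at most $m$ such terms for each $b$, none is learned twice, and together they keep the candidate inside the invariant. Taking $b$ empty or total gives the two main theorems of FSSW.
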